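# Symmetries of Binary Phylogenetic Networks: Counting in Less Than Cubic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The symmetry correction for Metropolis-Hastings sampling of leaf-labelled phylogenetic networks involves the number of automorphisms of a network. We show that this number, generators of the automorphism group, and a canonical form can be computed deterministically in time $n^3/2^{\Omega(\sqrt{\log n})}$ for every binary network with $n$ nodes, whether directed, semi-directed or undirected. A randomised version with one-sided error tests isomorphism of connected graphs of maximum degree three within a bound of the same form. To our knowledge, this is the first improvement on the cubic bound of Galil, Hoffmann, Luks, Schnorr and Weber from 1987. For directed binary networks in which at most $k$ nodes share a $\mu$-vector, counting automorphisms takes time $O(k^{O(\log k)}n^{2.38})$.

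We also identify two obstacles to faster algorithms. Up to logarithmic factors, tree-based networks are as hard as all directed binary networks. Moreover, for each bound $k\in\{4,5,6,7\}$, counting automorphisms is equivalent, again up to logarithmic factors, to finding the rank of a sparse matrix over $\mathbb F_2$.

## 1 Introduction

Evolutionary histories that involve hybridization or gene transfer are modelled by phylogenetic networks. Only the leaves of such a network are labelled. Hence, different stored graphs may represent the same history, and a single network may have internal symmetries.

Both facts matter for sampling. To tally a sample, one has to recognise isomorphic networks. Furthermore, van Iersel, Janssen, Jones, Murakami and Reichling [19] showed that a Metropolis-Hastings chain on fully labelled networks undersamples symmetric topologies. Their remedy multiplies the acceptance ratio of a move $N\to N'$ by $|\mathrm{Aut}(N')|/|\mathrm{Aut}(N)|$. In this paper, we study the cost of computing these numbers.

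### 1.1 Counting Automorphisms

The algorithms in [19] find $|\mathrm{Aut}(N)|$ for a binary network with $n$ nodes using $O(n^2)$ isomorphism tests. They use $O(kn)$ tests if at most $k$ nodes have the same $\mu$-vector. The bound quoted there for one test is $O(n^{10})$ [16]. The authors ask whether quadratic or linear time is possible, whether tree-based networks are easier, whether more can be gained from $\mu$-vectors, and what can be done for semi-directed networks [19, Sections 3.2.1 and 4.2].

Without a degree bound, comparing networks is as hard as general graph isomorphism, in both the directed [6] and the semi-directed case [17]. On the other hand, $\mu$-vectors and their variants suffice to compare tree-child networks [7] and binary semi-directed orchard networks [17]. Directed binary orchard networks have no symmetries at all [19].

### 1.2 Graphs of Degree Three

A binary network is a graph of maximum degree three, equipped with directions and labels. Luks [14] gave the first polynomial-time isomorphism test for graphs of this degree. Galil, Hoffmann, Luks, Schnorr and Weber [12] reduced the time to $O(n^3\log n)$ deterministically, and to $O(n^3)$ with a Las Vegas algorithm. Their algorithms also find the automorphism group. We know of no later improvement, even when a node is fixed in advance. The bound to beat is therefore cubic.

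### 1.3 Our Contribution

We compute the order of the automorphism group, generators for it, and a canonical form of any binary network in deterministic time $n^3/2^{\Omega(\sqrt{\log n})}$ (Theorem 2). The saving exceeds every power of $\log n$, although it is smaller than every positive power of $n$. Allowing one-sided error, we obtain a bound of the same form for isomorphism of connected graphs of maximum degree three (Theorem 3). For directed binary networks in which at most $k$ nodes share a $\mu$-vector, we count automorphisms and test isomorphism in time $O(k^{O(\log k)}n^{2.38})$ (Theorem 1).

We then show that tree-based networks are no easier than general directed binary networks, up to logarithmic factors (Theorem 4). For each bound $k\in\{4,5,6,7\}$, counting automorphisms is equivalent in the same sense to sparse matrix rank over $\mathbb F_2$ (Theorem 5). In that range, nearly quadratic randomised time is therefore attainable, and any smaller exponent would carry over to sparse rank.

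Our starting point is a non-commutative form of Gaussian elimination, which needs about $n^2$ products of permutations. Fast matrix multiplication does not apply directly to these products. The new step (Proposition 1) avoids most of them. We build a permutation that is correct only at one level of a binary forest, and use the edges of the network to repair the lower levels. Each repair is chosen by a linear map, so $n$ permutations can be repaired together.

Several ingredients are classical. The layer-by-layer use of 2-groups and their binary trees of blocks comes from [14, 12], and elimination along subgroup chains from [2, 11]. The invariant subspaces in Section 3.2 go back to Kaloujnine [13], and such subspaces are a standard tool for stabilising a vector in a $p$-group (see [15]). Lexicographic canonical forms appear in [3]. The parity gadgets in Section 5.2 are adapted from [5, 18].

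## 2 Preliminaries

In this section, we define the networks we consider and fix our conventions for running times.

### 2.1 Phylogenetic Networks

**Definition 1.** A *directed binary network* is an acyclic digraph without parallel edges in which every node has (indegree, outdegree) equal to $(0,1)$, $(1,2)$, $(2,1)$ or $(1,0)$. These nodes are called the *root*, *tree nodes*, *reticulations* and *leaves*, respectively. There is one root, and the leaves have distinct labels. Isomorphisms must preserve these labels.

Such a network is *tree-based* if one incoming edge of each reticulation can be deleted without creating a new node of outdegree zero [10]. It is *stack-free* if no edge joins two reticulations. The *$\mu$-vector* of a node lists the numbers of directed paths from that node to each leaf [7]. The *$\mu$-multiplicity* of the network is the largest number of nodes with a common $\mu$-vector.

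Our algorithms work for the following more general objects.

**Definition 2.** An *anchored graph* $\Gamma=(V,E,\chi,r)$ consists of a loopless digraph $(V,E)$, a node colouring $\chi$, and a node $r$ called the *anchor*. The underlying simple graph must be connected and have maximum degree at most three, with $r$ of degree at most two. Isomorphisms preserve $E$, the colours and the anchor.

We write $n=|V|$, and represent an undirected edge by two opposite pairs in $E$. Thus $|E|\le 3n$. Binary semi-directed and undirected networks are connected graphs of maximum degree three, with distinctly labelled leaves and with some or all edges undirected. They become anchored graphs when we colour the leaves by their labels and take the first leaf as the anchor. Parallel edges, where allowed, are subdivided by nodes of a new colour.

### 2.2 Running Times

We use a random access machine with words of $O(\log n)$ bits, in which labels and colours occupy one word. Logarithms have base two, and $\tilde O$ hides a fixed power of $\log n$. We identify sets with their indicator vectors over $\mathbb F_2$, so $S+S'$ is the symmetric difference.

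Fix a number $\omega<3$ strictly larger than the exponent of matrix multiplication over $\mathbb F_2$. One may take $\omega=2.38$ [9]. For matrices with $\tilde O(m)$ rows and columns, products, inverses, echelon forms and kernels can be computed deterministically in time $O(m^\omega)$ [4, Chapter 16]. We always have $m\ge n$ when we use this.

**Observation 1.** *A directed binary network of $\mu$-multiplicity $k$ can be made into an anchored graph in time $\tilde O(n)$, without changing the isomorphisms, so that each colour is used at most $k$ times.*

*Proof.* Take the root as the anchor and colour the leaves by their labels. Treat the other nodes in rounds, by increasing length of a longest path to a leaf. In each round, sort the multisets of colours of the children, and assign fresh colours to the distinct multisets in this order. Isomorphisms preserve these colours. The $\mu$-vector of a non-leaf is the sum of those of its children, so by induction nodes of equal colour have equal $\mu$-vectors. ∎

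## 3 From Networks to Binary Forests

In this section, we place $\mathrm{Aut}(\Gamma)$ inside the automorphism group of a binary forest. We then describe the elimination procedure that will be accelerated in Section 4.

### 3.1 Frames

**Definition 3.** A *frame* on a set $V$ is a sequence of complete binary trees whose leaf sets partition $V$. Here a complete tree of height $d\ge0$ has $2^d$ leaves, all at depth $d$, and children are unordered. A construction of frames is *equivariant* if each isomorphism between two inputs induces an isomorphism between their $i$th trees, for every $i$.

**Lemma 1.** *Let $T$ be a rooted tree of depth $d$ with $s$ leaves, in which each node has at most two unordered children. A frame on its leaves can be constructed equivariantly in time $O((d+1)s)$.*

*Proof.* Work upwards. A leaf gets a frame consisting of one node, and a node with one child inherits the frame of that child. At a node with two children, compare the sequences of heights in their frames. If these differ, concatenate the frames, with the lexicographically smaller sequence first. If they agree, join the two $i$th trees under a new root, for every $i$. Neither rule depends on an order of the children. The work at a node is linear in the number of leaves below it. ∎

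**Lemma 2.** *A frame on the nodes of an anchored graph can be constructed equivariantly in time $\tilde O(n)$, such that the first tree is the anchor and the leaves of each tree have one colour.*

*Proof.* Let $V_i$ be the set of nodes at distance $i$ from $r$ in the underlying graph. Each node of $V_i$ has at most two neighbours in $V_{i+1}$. We construct frames on $V_0=\{r\},V_1,\dots$ in turn and concatenate them.

Suppose that $V_i$ has a frame. Order all children arbitrarily, so that each node of each tree has a binary word as its address. For $w\in V_{i+1}$, let $T_j$ be the first tree of this frame containing a neighbour of $w$. Let $P(w)$ be the set of neighbours of $w$ in $T_j$, unless there are three. In that case, exactly one pair of them has the deepest common ancestor, and we let $P(w)$ consist of the remaining neighbour.

We assign a number $\ell(w)$ and a word to $w$.

- If $P(w)$ is one leaf, then $\ell(w)=0$ and the word is its address.
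- Otherwise, the two addresses have the form $z0\alpha$ and $z1\beta$. Then $\ell(w)=|\alpha|+1$, and the word is $z$ followed by the bits
$$\alpha_1+\beta_1,\ \alpha_1,\ \alpha_2+\beta_2,\ \alpha_2,\ \dots$$

The *tag* of $w$ is $(\chi(w),j,\ell(w))$. Words with a given tag have equal length and determine $P(w)$. At most two nodes have the same set $P(w)$, so we can append one bit to each word to make the words with a given tag distinct.

We claim that, for distinct $w,w'$ with the same tag, the length of the longest common prefix of their words is independent of our choices. If $P(w)=P(w')$, the words differ only in the last bit. If the sets are distinct singletons, or are pairs with distinct lowest common ancestors $z,z'$, the length is the depth of the lowest common ancestor of the two singletons, or of $z$ and $z'$.

In the remaining case, the sets are distinct pairs with $z=z'$. Let $t\ge1$ be least such that they have different sets of ancestors at depth $|z|+1+t$. The length is $|z|+2t-2$ if these two sets of ancestors intersect, and $|z|+2t-1$ if they are disjoint. This proves the claim.

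Hence the prefix tree of the words with a given tag is constructed equivariantly. It has depth $O(\log n)$. Apply Lemma 1 to it, and concatenate the resulting frames in the order of the tags. The layer takes time $\tilde O(|V_i|+|V_{i+1}|)$. ∎

The *signature* of $\Gamma$ is the sequence of heights and colours of the trees in this frame. After choosing addresses, we identify $V$ with a set of pairs (tree index, address) that depends only on the signature. Let $W$ be the direct product of the automorphism groups of the trees, acting on $V$. Lemma 2 immediately gives the following.

**Observation 2.** *We have $\mathrm{Aut}(\Gamma)=\{g\in W:gE=E\}$. Two anchored graphs are isomorphic if and only if they have the same signature and their edge sets lie in the same $W$-orbit.*

### 3.2 Comparing Edge Sets

We need a measure of how close $gE$ is to $E$. For $S\subseteq\{0,1\}^d$, define $Z(S)\in\mathbb F_2^{2^d}$ recursively. If $d=0$, let $Z(S)=|S|$. Otherwise, let
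$$\partial S=\{a:\text{exactly one of }a0,a1\text{ lies in }S\},\qquad S^1=\{a:a1\in S\},$$
and let $Z(S)$ be $Z(\partial S)$ followed by $Z(S^1)$. By induction, $Z$ is a linear bijection. Let $\mathrm{val}(S)$ be the number of initial zeros of $Z(S)$. Because we work over $\mathbb F_2$,
$$S,S'\neq\emptyset\ \text{ and }\ \mathrm{val}(S)=\mathrm{val}(S')\quad\Longrightarrow\quad \mathrm{val}(S+S')>\mathrm{val}(S).\tag{1}$$
If the two values differ, then $\mathrm{val}(S+S')$ is their minimum.

A *tree map* is a permutation of $\{0,1\}^d$ that preserves lengths of common prefixes.

**Lemma 3.** *If $g$ is a tree map, then $\mathrm{val}(gS)=\mathrm{val}(S)$. If also $S\ne\emptyset$, then $\mathrm{val}(gS+S)>\mathrm{val}(S)$.*

*Proof.* We use induction on $d$, the case $d=0$ being trivial. Let $\bar g$ be the tree map induced on words of length $d-1$. Then $\partial(gS)=\bar g\,\partial S$. If $\partial S\neq\emptyset$, we have $\mathrm{val}(S)=\mathrm{val}(\partial S)$. If $\partial S=\emptyset$, we have $(gS)^1=\bar gS^1$ and $\mathrm{val}(S)=2^{d-1}+\mathrm{val}(S^1)$. In both cases the first statement follows by induction. The second follows from (1). ∎

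Each ordered pair of trees of the frame gives a subset of $V\times V$, which we call a *cube*. Concatenating addresses identifies it with some $\{0,1\}^d$, where $d\le2\log n$, and $W$ acts on it by tree maps.

For $S\subseteq V\times V$, let $Z(S)$ be the concatenation of the vectors for all cubes, in lexicographic order of the pairs of trees. Number its coordinates $0,\dots,n^2-1$, and again let $\mathrm{val}(S)$ count the initial zeros. Both (1) and Lemma 3 remain true for $g\in W$. In particular,
$$M_v=\{S:\mathrm{val}(S)\ge v\}$$
is a $W$-invariant subspace for each $0\le v\le n^2$.

**Lemma 4.** *If $|S|=O(n)$, then $\mathrm{val}(S)$ and any one coordinate of $Z(S)$ can be computed in time $\tilde O(n)$. If $\Delta\subseteq V\times V$ and $m\ge\max(n,|\Delta|)$, then a basis of $M_v\cap\mathbb F_2^\Delta$ can be computed in time $O(m^\omega)$.*

*Proof.* For the first statement, go to the relevant cube and follow one branch of the recursion. There are $O(\log n)$ steps, and the set never grows.

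For the second, we may assume $v<n^2$. Suppose that coordinate $v$ has position $v'$ within its cube. Membership in $M_v$ requires that a set misses all earlier cubes, and that its part $S$ in this cube has $\mathrm{val}(S)\ge v'$. For $d=0$, the last condition is vacuous. For $d\geq1$, it is equivalent to
$$\begin{cases}\mathrm{val}(\partial S)\ge v'&\text{if }v'<2^{d-1},\\ \partial S=\emptyset\text{ and }\mathrm{val}(S^1)\ge v'-2^{d-1}&\text{otherwise.}\end{cases}$$
At each step, the current set is supported on at most $m$ known words, and its entries are known linear forms on $\mathbb F_2^\Delta$. We thus obtain $O(m\log n)$ linear equations in time $\tilde O(m^2)$, and we compute their kernel. ∎

For $g\in W$, put $\nu(g)=\mathrm{val}(gE+E)$ and let $G_v=\{g:\nu(g)\ge v\}$. This is the stabiliser of the coset $E+M_v$, so we have a chain of subgroups
$$W=G_0\ge G_1\ge\dots\ge G_{n^2}=\mathrm{Aut}(\Gamma).$$
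By Lemma 3, $\nu(g^{-1}g')=\mathrm{val}(gE+g'E)$. Hence (1) gives
$$\nu(g)=\nu(g')<n^2\quad\Longrightarrow\quad\nu(g^{-1}g')>\nu(g).\tag{2}$$
Each step of the chain therefore has index at most two.

We call $v<n^2$ a *jump* of $E$ if $\nu(p)=v$ for some $p\in W$, and we call such a $p$ a *pivot* at $v$. There are $\log|W:\mathrm{Aut}(\Gamma)|<n$ jumps. They are exactly the values $\mathrm{val}(F+F')$ for distinct $F,F'$ in the orbit of $E$, so they depend only on that orbit.

### 3.3 Elimination

List the internal nodes of the frame by non-increasing height. The *lead* of $g\in W\setminus\{1\}$ is the first node in the list whose children are not both fixed by $g$. Note that $g$ fixes its lead, which is either a root or a child of an earlier node.

Fixing the children of one node after another defines a chain of subgroups of $W$ in which each step has index two. A *basis* of a subgroup $H\le W$ is a subset containing exactly one element for each lead that occurs in $H$. Intersecting the chain with $H$ shows that a basis generates $H$ and has $\log|H|$ elements.

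For example, $W$ has a basis of *elementary swaps*. The swap at $u$ flips, for each leaf below $u$, the address bit that follows the address of $u$.

> **Algorithm 1:** Eliminate
>
> **Data:** A basis $(g_u)$ of $W$, where $g_u$ has lead $u$.
>
> **Result:** A basis of $\mathrm{Aut}(\Gamma)$ and one pivot at each jump.
>
> 1. **for** each internal node $u$, from last to first, **do**
> 2. &emsp;**while** $\nu(g_u)=\nu(g_w)<n^2$ for some $w$ later than $u$ **do**
> 3. &emsp;&emsp;replace $g_u$ by $g_w^{-1}g_u$;
> 4. **return** the elements with $\nu=n^2$ as the basis, and the others as pivots.

**Lemma 5.** *Algorithm 1 is correct. Each replacement preserves the lead of $g_u$ and strictly increases $\nu(g_u)$. With $R$ replacements in total, the running time is $\tilde O(n(n+R))$.*

*Proof.* The lead is preserved because $w$ is later than $u$, and $\nu$ increases by (2). The running time follows from Lemma 4, using a search tree for the values $\nu(g_w)$.

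Suppose that $a$ of the final elements have $\nu=n^2$ and that $b$ do not. The former have distinct leads, so $a\le\log|\mathrm{Aut}(\Gamma)|$. The latter have distinct jumps as values, so $b\le\log|W:\mathrm{Aut}(\Gamma)|$. As $a+b=\log|W|$, both inequalities are equalities. ∎

Each element is replaced fewer than $n$ times. Starting from the elementary swaps thus gives time $\tilde O(n^3)$. To do better, we will find a basis for which most elements are already close to their final values of $\nu$.

## 4 Counting Symmetries

In this section, we first treat the lowest levels of the frame by matrix multiplication. We then derive our three upper bounds.

### 4.1 The Lowest Levels

Let $W_j$ be the subgroup of $W$ that fixes all nodes of the frame of height at least $j$. Thus $W_0$ is trivial. For $j\ge1$ and $g\in W_j$, let $\pi_j(g)$ be the binary vector recording which nodes of height $j$ have their children exchanged. Then $\pi_j$ is a homomorphism with kernel $W_{j-1}$. If $\pi_j(g)\ne0$, its first non-zero coordinate is the lead of $g$.

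**Proposition 1.** *Given $h\ge1$ and $v$, a basis of $W_h\cap G_v$ can be computed deterministically in time $2^{O(h^2)}n^\omega$.*

*Proof.* We first replace the chain $(G_v)$ by a short one, and then construct elements of its members in batches.

**A short chain.** The orbits of $W_h$ on $V$ are leaf sets of complete subtrees of height at most $h$. A *block* is a product of two such orbits that meets $E$. Let $\Delta$ be the union of the blocks, and put $L=4^h$ and $m=3Ln$. Each block has at most $L$ elements, so $|\Delta|\le m$. Using addresses within the subtrees, $W_h$ acts on each block by tree maps.

Apply the transform $Z$ to each block separately. Let $F_t\subseteq\mathbb F_2^\Delta$ consist of the sets for which, in every block, all coordinates with index below $t$ vanish. Then $F_0=\mathbb F_2^\Delta$ and $F_L=0$. By Lemma 3, $gS+S\in F_{t+1}$ whenever $S\in F_t$ and $g\in W_h$. Define
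$$P_t=F_t+(M_v\cap\mathbb F_2^\Delta),\qquad H_t=\{g\in W_h:gE+E\in P_t\}.$$
Each $P_t$ is $W_h$-invariant, and $W_h$ acts trivially on $P_t/P_{t+1}$. The $H_t$ are subgroups, with $H_0=W_h$ and $H_L=W_h\cap G_v$.

Using Lemma 4, compute for each $t<L$ a matrix $C_t$ with kernel $P_{t+1}$ and at most $m$ rows. This takes time $O(Lm^\omega)$ in total. For $g\in H_t$, put
$$\phi_t(g)=C_t(gE+E).$$
We have $gg'E+E=g(g'E+E)+(gE+E)$, and $g$ acts trivially on $P_t/P_{t+1}$. Hence $\phi_t$ is a homomorphism on $H_t$. Its kernel is $H_{t+1}$.

**Lifting vectors.** For $1\le j\le h$, let $U_{j,t}=\pi_j(H_t\cap W_j)$. By induction on $t$, we compute a basis of each vector space $U_{j,t}$ and a procedure
$$\sigma_{j,t}:U_{j,t}\to H_t\cap W_j\qquad\text{with}\qquad\pi_j(\sigma_{j,t}(x))=x.$$
The procedure need not be a homomorphism. For $t=0$, the space is the full coordinate space, and $\sigma_{j,0}(x)$ is the product of the elementary swaps selected by $x$. These swaps have disjoint supports, so the product takes time $O(n)$ to write down.

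Suppose that stage $t$ is complete. Put $Y_j=\phi_t(H_t\cap W_j)$, so that $0=Y_0\subseteq Y_1\subseteq\dots\subseteq Y_h$. Since $U_{j,t}\cong(H_t\cap W_j)/(H_t\cap W_{j-1})$, the homomorphism $\phi_t$ induces a linear surjection
$$\psi_j:U_{j,t}\to Y_j/Y_{j-1},\qquad\psi_j(x)=\phi_t(\sigma_{j,t}(x))+Y_{j-1}.$$
We have $\psi_j(x)=0$ exactly when $\sigma_{j,t}(x)$ can be multiplied by an element of $H_t\cap W_{j-1}$ to give an element of $\ker\phi_t$. Therefore
$$U_{j,t+1}=\ker\psi_j.$$

For $j=1,\dots,h$ in turn, evaluate $\phi_t\circ\sigma_{j,t}$ on the basis of $U_{j,t}$. The results span $Y_j$ together with $Y_{j-1}$, and they determine $\psi_j$. In further time $O(m^\omega)$, we compute a basis of $\ker\psi_j$ and a matrix $\rho_{j,t}$ that maps $Y_j$ into $U_{j,t}$ and satisfies
$$\psi_j(\rho_{j,t}\,y)=y+Y_{j-1}\qquad(y\in Y_j).\tag{3}$$
We store these matrices and define the next procedures as follows.

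> **Algorithm 2:** Lift
>
> **Data:** A vector $x\in U_{j,t+1}$.
>
> **Result:** The element $\sigma_{j,t+1}(x)$.
>
> 1. Set $g:=\sigma_{j,t}(x)$;
> 2. **for** $i=j-1,\dots,1$ **do**
> 3. &emsp;set $g:=g\cdot\sigma_{i,t}(\rho_{i,t}\,\phi_t(g))$;
> 4. **return** $g$.

Throughout, $g\in H_t\cap W_j$ and $\pi_j(g)=x$. After line 1 we have $\phi_t(g)\in Y_{j-1}$, because $\psi_j(x)=0$. If $\phi_t(g)\in Y_i$ before iteration $i$, then (3) gives $\phi_t(g)\in Y_{i-1}$ after it. At the end $\phi_t(g)=0$, so $g\in H_{t+1}$ as required.

Finally, put the basis of each $U_{j,L}$ in echelon form and apply $\sigma_{j,L}$ to it. The resulting elements of $H_L$ have distinct leads, and there are $\sum_j\dim U_{j,L}=\log|H_L|$ of them. They form the required basis.

**Running time.** The sequence of recursive calls in Algorithm 2 does not depend on $x$. We can therefore run it on a batch of at most $n$ vectors simultaneously. Apart from its recursive call, line 3 then writes down at most $n$ vectors $gE+E$, performs two matrix products, and multiplies at most $n$ pairs of permutations. Let $\kappa=O(m^\omega)$ bound this cost, and also the cost of a batch for $\sigma_{j,0}$.

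The cost $\tau_{j,t}$ of a batch for $\sigma_{j,t}$ satisfies
$$\tau_{j,0}\le\kappa,\qquad \tau_{j,t+1}+\kappa\le\sum_{i=1}^j(\tau_{i,t}+\kappa).$$
By induction on $t$,
$$\tau_{j,t}+\kappa\le2\kappa\binom{t+j-1}{t}\le2\kappa(L+1)^{h-1}.$$
The construction starts one batch for each pair $(j,t)$. Its total cost is thus $O(h(L+1)^hm^\omega)=2^{O(h^2)}n^\omega$. ∎

### 4.2 Using $\mu$-Vectors

If few nodes share a $\mu$-vector, Proposition 1 covers the entire frame.

**Theorem 1.** *For directed binary networks with $n$ nodes and $\mu$-multiplicity at most $k$, the order and generators of the automorphism group can be computed, and isomorphism can be tested, deterministically in time $O(k^{O(\log k)}n^\omega)$.*

*Proof.* By Observation 1 and Lemma 2, all trees of the frame have height at most $h=\max(1,\lfloor\log k\rfloor)$. Hence $W=W_h$, and we apply Proposition 1 with $v=n^2$.

To compare two networks, colour both as in Observation 1 and join a new anchor, of a new colour, to their roots. Each colour is now used at most $2k$ times, so we can compute generators in the same way. The networks are isomorphic exactly when some generator exchanges the two roots. ∎

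### 4.3 All Binary Networks

A *canonical form* assigns the same value to two anchored graphs exactly when they are isomorphic. It is easily obtained from the pivots.

**Lemma 6.** *The orbit of $E$ contains exactly one set $E^*$ such that $Z(E^*)$ vanishes at all jumps. Given a pivot of $E$ at each jump, we can compute $E^*$ and a pivot of $E^*$ at each jump in time $\tilde O(n^2)$.*

*Proof.* The transforms of two distinct members of the orbit first differ at a jump, which gives uniqueness. Let $p_v$ be the given pivot at $v$. Start with $g=1$ and visit the jumps in increasing order. If $Z(gE)_v=1$, replace $g$ by $gp_v$. Since $\mathrm{val}(gp_vE+gE)=v$, this clears coordinate $v$ and changes no earlier coordinate. At the end $gE=E^*$, and the elements $gp_vg^{-1}$ are pivots of $E^*$. ∎

**Theorem 2.** *There is a constant $c>0$ such that the order of the automorphism group, generators for it, and a canonical form of any anchored graph with $n$ nodes can be computed deterministically in time*
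$$O\!\left(n^3/2^{c\sqrt{\log n}}\right).$$
*In particular, this holds for all directed, semi-directed and undirected binary networks.*

*Proof.* Let $h=\lfloor\gamma\sqrt{\log n}\rfloor$. We choose the constant $\gamma>0$ so small that one application of Proposition 1 takes time $O(n^{(3+\omega)/2})$, and we may assume $h\ge1$. Put $B=\lceil n/2^h\rceil$ and
$$b(v)=\log|W_h:W_h\cap G_v|.$$
The function $b$ starts at zero, increases in steps of zero or one, and stays below $n$.

Let $v_0=0$. For $1\le i\le2^h$, let $v_i$ be the largest $v\le n^2$ with $b(v)\le iB$. Then $v_{2^h}=n^2$ and $b(v_{i+1})-b(v_i)\le B$. Binary search finds all $v_i$, and bases of all groups $W_h\cap G_{v_i}$, with $O(2^h\log n)$ applications of Proposition 1. This takes time $n^{(3+\omega)/2+o(1)}$.

We now choose the input of Algorithm 1. If $u$ has height greater than $h$, let $g_u$ be the elementary swap at $u$. There are at most $\sum_{j>h}n/2^j= n/2^h$ such nodes, and each causes fewer than $n$ replacements.

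If $u$ has height at most $h$, let $i$ be largest such that $u$ occurs as a lead in $W_h\cap G_{v_i}$. Take $g_u$ from the basis of that group. If $i=2^h$, this element is never replaced. Otherwise, it keeps lead $u$ and so stays in $W_h$. By the choice of $i$, we have $v_i\le\nu(g_u)<v_{i+1}$ throughout. Each value $v$ taken by $\nu(g_u)$ satisfies $b(v+1)>b(v)$, so $g_u$ is replaced at most $B$ times.

In total there are $O(n^2/2^h)$ replacements. By Lemma 5, we obtain a basis of $\mathrm{Aut}(\Gamma)$ and a pivot at each jump in time $\tilde O(n^3/2^h)$. The size of the basis gives the order of the group. By Observation 2 and Lemma 6, the signature together with $E^*$ is a canonical form. The bound follows for any $0<c<\gamma$. ∎

### 4.4 Graphs Without an Anchor

In an unlabelled graph there are linearly many places to put the anchor. Trying them all would lose the gain of Theorem 2. The next lemma lets us compare one choice with many others at almost no extra cost.

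**Lemma 7.** *Let $E_1,\dots,E_K$, with $K\le n$, be the representatives from Lemma 6 of anchored graphs with a common signature, given with their pivots. Let $F$ be the edge set of another anchored graph with this signature. In time $\tilde O(n^2)$, we can decide whether $F$ lies in the orbit of some $E_i$.*

*Proof.* For $i=1,\dots,K$, do the following, without resetting $F$ between rounds. While $v=\mathrm{val}(F+E_i)$ is a jump of $E_i$, with pivot $p$, replace $F$ by $p^{-1}F$. Accept if $F=E_i$ is reached.

By (1) and Lemma 3, each step satisfies
$$\mathrm{val}(p^{-1}F+E_i)=\mathrm{val}(F+pE_i)>v.$$
The set $F$ stays in its orbit. If this is the orbit of $E_i$, then round $i$ can only end with $F=E_i$. Hence the procedure is correct. The displayed inequality also gives $\mathrm{val}(F+p^{-1}F)=v$, so each step occurs at a jump of the orbit of $F$.

We claim that these jumps increase strictly over the whole run. Suppose that a step at $v$ in round $i$ is followed by a step at $v'\le v$ in round $j$. Between these steps,
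$$\mathrm{val}(F+E_i)>v\ge v'=\mathrm{val}(F+E_j),$$
so $S=E_i+E_j$ has $\mathrm{val}(S)=v'$. Let $p$ be the pivot of $E_j$ at $v'$. Then
$$pE_i+E_i=(pE_j+E_j)+(pS+S).$$
The first term has value $v'$, and the second has a larger value by Lemma 3. Thus $v'$ is also a jump of $E_i$. But then $Z(E_i)_{v'}=Z(E_j)_{v'}=0$, contradicting $\mathrm{val}(S)=v'$.

There are therefore fewer than $n$ steps and at most $K$ further tests, each taking time $\tilde O(n)$. ∎

**Theorem 3.** *Isomorphism of connected graphs with $n$ nodes and maximum degree at most three can be tested by a randomised algorithm in time $n^3/2^{\Omega(\sqrt{\log n})}$. Non-isomorphic graphs are always rejected, and isomorphic graphs are accepted with probability at least $1-1/n$.*

*Proof.* We may assume that $n$ is large and that the two graphs $\Gamma,\Gamma'$ both have $s=\Theta(n)$ edges. For an edge $e$, let $\Gamma_e$ be obtained by subdividing $e$ with an anchor. Put $K=\lceil2^{(c/2)\sqrt{\log n}}\rceil$, with $c$ as in Theorem 2.

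Choose distinct edges $e_1,\dots,e_K$ of $\Gamma$. Run the algorithm of Theorem 2 on each $\Gamma_{e_i}$, keeping the pivots. Next, draw $\lceil(s/K)\ln n\rceil$ edges $e'$ of $\Gamma'$ independently and uniformly. Compute the frame of each $\Gamma'_{e'}$, and use Lemma 7 to compare it with those $\Gamma_{e_i}$ that have its signature. Accept if there is a match.

A match implies $\Gamma\cong\Gamma'$. Conversely, if $f:\Gamma\to\Gamma'$ is an isomorphism, then the sample misses all edges $f(e_i)$ with probability at most $(1-K/s)^{(s/K)\ln n}\le1/n$. The total time is $O(Kn^3/2^{c\sqrt{\log n}})+\tilde O(n^3/K)$. ∎

## 5 Obstacles to Faster Algorithms

In this section, we show that restricting to tree-based networks does not help, and we relate the question of linear or quadratic time to sparse linear algebra. All networks here are directed and binary.

### 5.1 Tree-Based Networks Are No Easier

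**Theorem 4.** *From a directed binary network $N$ with $n$ nodes, one can construct in time $\tilde O(n)$ a binary, tree-based, stack-free network $N^+$ with $O(n\log n)$ nodes such that $\mathrm{Aut}(N^+)\cong\mathrm{Aut}(N)$. For networks on the same taxa, $N_1^+\cong N_2^+$ if and only if $N_1\cong N_2$.*

*Proof.* Subdivide every edge of $N$ to obtain $N^\circ$. Anchor it at the root, colour the leaves by their labels, and use one further colour for the subdividing nodes and one for the remaining nodes. Construct its frame by Lemma 2.

For each tree $T_i$ whose leaves are subdividing nodes, we attach a butterfly graph. It has a vertex $[\alpha,b]$ for every node $\alpha$ of $T_i$ and every binary word $b$ whose length is the height of $\alpha$. If $\alpha$ has parent $\alpha'$, add edges from $[\alpha,b]$ to $[\alpha',b0]$ and $[\alpha',b1]$. Join each leaf $a$ of $T_i$, as a node of $N^\circ$, to the *input* $[a,\varepsilon]$, where $\varepsilon$ is the empty word.

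Split each butterfly vertex of indegree two into a reticulation and a child, which takes over the outgoing edges. The sinks arise from the vertices $[\alpha,b]$ with $\alpha$ the root of $T_i$, and we give them the new labels $(i,b)$. The result $N^+$ is a stack-free binary network with $O(n\log n)$ nodes.

To see that it is tree-based, delete either incoming edge of each old reticulation. Its tail retains an edge to an input. If $\alpha$ has children $\alpha_0,\alpha_1$, let the reticulation $[\alpha,bx]$, with $x\in\{0,1\}$, keep its edge from $[\alpha_x,b]$. Every non-leaf then retains an outgoing edge.

By equivariance, an isomorphism $f:N_1\to N_2$ extends to $N_1^+\to N_2^+$ through $[\alpha,b]\mapsto[f(\alpha),b]$. Conversely, $N^\circ$ is the subgraph of $N^+$ induced by the nodes that reach an old leaf. Any isomorphism $N_1^+\to N_2^+$ therefore restricts to one of the subdivided networks, and so gives an isomorphism $N_1\to N_2$.

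Finally, an automorphism that is the identity on $N^\circ$ fixes all inputs. A butterfly node is determined by the inputs that reach it, the leaves it reaches, and its indegree. Hence such an automorphism is the identity, and restriction is an isomorphism of the automorphism groups. ∎

### 5.2 Symmetries and Sparse Linear Systems

The problem *Sparse Rank* asks for the rank over $\mathbb F_2$ of a matrix given by the list of its $s$ non-zero entries. Connections between parity equations and graph isomorphism are well known [5, 18], including for small colour classes [1]. Here we need reductions of linear size that respect the restrictions on networks.

**Theorem 5.**

1. *Sparse Rank reduces in time $\tilde O(s)$ to computing $|\mathrm{Aut}(N)|$ for one binary, tree-based, stack-free network with $O(s)$ nodes and $\mu$-multiplicity at most four.*
2. *Computing $|\mathrm{Aut}(N)|$ for a directed binary network with $n$ nodes and $\mu$-multiplicity at most seven reduces in time $\tilde O(n)$ to one instance of Sparse Rank with $s=O(n)$.*

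*Proof of 1.* Let $A\neq0$ be the matrix, with its zero rows and columns removed. For a row with $d$ non-zero entries, introduce triples of variables $(x_i,y_i,z_i)$ for $1\le i\le d$. Here $y_i$ represents the column of the $i$th entry. Impose $x_i+y_i+z_i=0$ on each triple, together with the *equalities*
$$y_1=z_1,\qquad z_i=x_{i+1}\ \ (i<d),\qquad x_d=y_d.$$
These conditions say that $x_1=0$, that $z_i=y_1+\dots+y_i$, and that $z_d=0$. Link all variables representing the same column by a path of further equalities. The resulting system has size $O(s)$, and its solutions correspond bijectively to $\ker A$.

For each variable or equality $w$, create reticulations $w_0,w_1$. Let $d(w)$ be the number of equalities containing $w$, with $d(w)=0$ if $w$ is itself an equality. Below each $w_a$, put a path of $d(w)+1$ tree nodes. For $i\le d(w)$, the $i$th node of this path has an edge to $e_a$, where $e$ is the $i$th equality containing $w$. The last nodes of the two paths have the same two children. These are new reticulations, each with a new labelled leaf as its child.

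For each triple $(x,y,z)$, create tree nodes $o,o_a,u_{ab},t_{ab}$ for $a,b\in\mathbb F_2$, with children as follows:
$$o\to o_0,o_1;\qquad o_a\to u_{a0},u_{a1};\qquad u_{ab}\to t_{ab},z_{a+b};\qquad t_{ab}\to x_a,y_b.$$
Connect the nodes $o$ of all triples to a root by a binary tree. This gives a stack-free binary network $N$ with $O(s)$ nodes.

The network is tree-based. Let $x_a$ keep its edge from $t_{aa}$, and let $y_b$ keep its edge from $t_{b+1,b}$. At the end of each pair of paths, keep a perfect matching to the two reticulations. The parents of all other reticulations have a tree node as a child, so the remaining choices are arbitrary.

For the $\mu$-multiplicity, note that each $w$ has its own two leaves. Comparing the sets of reachable leaves, and using $\mu(o)=2\mu(o_a)=4\mu(u_{ab})$, shows that each class of equal $\mu$-vectors is one of the following:

- the four nodes $t_{ab}$ of a triple, or its four nodes $u_{ab}$;
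- two reticulations $w_0,w_1$ and their children;
- a set of at most two nodes.

An automorphism fixes the leaves and their parents. Since tree nodes have unique parents, it fixes or exchanges the two paths of each $w$. Write its action as $w_a\mapsto w_{a+\xi_w}$. For an equality $e$ between variables $w,w'$, the edges into $e_0,e_1$ force $\xi_w=\xi_e=\xi_{w'}$.

In a triple, $t_{ab}$ is the only common parent of $x_a$ and $y_b$. So the automorphism adds $(\xi_x,\xi_y)$ to the indices of $t_{ab}$ and $u_{ab}$, which forces $\xi_z=\xi_x+\xi_y$. It also sends $o_a$ to $o_{a+\xi_x}$, and fixes $o$ and everything above it. Conversely, these formulas define an automorphism for every solution $\xi$. Hence $|\mathrm{Aut}(N)|=2^{\dim\ker A}$, which determines the rank. ∎

*Proof of 2.* By Observation 1 and Lemma 2, each tree $T_i$ of the frame has at most four leaves. Introduce a variable ranging over $Q_i=\mathrm{Aut}(T_i)$, which embeds in the dihedral group of order eight. For each cube, given by $T_i$ and $T_j$, that meets $E$, introduce a constraint. It is the subgroup $R\le Q_i\times Q_j$ preserving the part of $E$ in that cube. By Observation 2, these $O(n)$ constraints have exactly $|\mathrm{Aut}(N)|$ solutions.

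Apply the following rules as long as possible. Whenever a group shrinks, restrict its constraints accordingly.

- If $i=j$, replace $Q_i$ by $\{g:(g,g)\in R\}$ and delete the constraint.
- If $R$ does not project onto one of its two groups, replace that group by the projection.
- If $i\neq j$ and $R$ is the graph of an isomorphism, eliminate one of the two variables by substitution.

The rules preserve the number of solutions. The group at either end of a constraint shrinks at most three times. In a substitution, eliminate the variable that has accumulated fewer of the original constraint ends. Each end is then moved $O(\log n)$ times, so the process takes time $\tilde O(n)$.

Every remaining constraint projects onto both of its groups. By Goursat's lemma, it has the form $\alpha(g_i)=\beta(g_j)$ for surjective homomorphisms $\alpha,\beta$ onto a common group. One of them is not injective, since the third rule does not apply. Every proper quotient of a subgroup of the dihedral group of order eight is an $\mathbb F_2$-vector space.

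Let $Q_i^2$ be the subgroup generated by the squares in $Q_i$. The constraints thus form a homogeneous linear system on $\bigoplus_iQ_i/Q_i^2$ with $O(n)$ non-zero coefficients. If its kernel has dimension $d$, then $|\mathrm{Aut}(N)|=2^d\prod_i|Q_i^2|$, where $i$ runs over the remaining variables. ∎

Wiedemann [20] solves Sparse Rank with bounded error in time $\tilde O(s^2)$. This gives the following.

**Corollary 1.** *For directed binary networks of $\mu$-multiplicity at most seven, $|\mathrm{Aut}(N)|$ can be computed with bounded error in time $\tilde O(n^2)$. For any $\alpha\ge1$, an $\tilde O(n^\alpha)$ algorithm for binary, tree-based, stack-free networks of $\mu$-multiplicity at most four would solve Sparse Rank in time $\tilde O(s^\alpha)$.*

## 6 Discussion

We have shown that the symmetry correction of [19] can be computed exactly in less than cubic time for every binary network. The canonical form also allows sampled topologies to be tallied by sorting, with one computation per network. These are asymptotic results. We have not implemented the algorithms, and make no claim about their speed on networks of the sizes used in current inference.

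The results clarify what $\mu$-vectors can contribute. For directed binary networks, a $\mu$-multiplicity of $2^{o(\sqrt{\log n})}$ gives time $n^{\omega+o(1)}$. However, classes of just four nodes can already encode arbitrary sparse linear systems. We know of no algorithm for Sparse Rank with exponent below two (see [8] for related hardness results), so counting automorphisms in linear time would require an advance in linear algebra.

### 6.1 Conclusions and Open Questions

We have not settled whether quadratic time is attainable for all binary networks, or even time $O(n^{3-\epsilon})$ for a fixed $\epsilon>0$. The obstacle in our proof is the factor $2^{O(h^2)}$ in Proposition 1, which arises because repairs need repairs of their own. If it could be replaced by $2^{O(h)}$, the proofs of Theorems 2 and 3 would give an exponent below three.

It also remains open whether Theorem 3 can be made deterministic, and whether the equivalence with Sparse Rank extends to every fixed $\mu$-multiplicity above seven.

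## References

[1] V. Arvind and J. Köbler. On hypergraph and graph isomorphism with bounded color classes. In *STACS 2006*, pages 384–395, 2006.

[2] L. Babai. Monte-Carlo algorithms in graph isomorphism testing. Technical report, Université de Montréal, 1979.

[3] L. Babai and E. M. Luks. Canonical labeling of graphs. In *STOC 1983*, pages 171–183, 1983.

[4] P. Bürgisser, M. Clausen, and M. A. Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.

[5] J.-Y. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12(4):389–410, 1992.

[6] G. Cardona, M. Llabrés, F. Rosselló, and G. Valiente. The comparison of tree-sibling time consistent phylogenetic networks is graph isomorphism-complete. *The Scientific World Journal*, 2014:254279, 2014.

[7] G. Cardona, F. Rosselló, and G. Valiente. Comparison of tree-child phylogenetic networks. *IEEE/ACM Transactions on Computational Biology and Bioinformatics*, 6(4):552–569, 2009.

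[8] J. Chen, Y. Gao, Y. Huang, R. Peng, and R. Wang. Hardness of graph-structured algebraic and symbolic problems. arXiv:2109.12736, 2021.

[9] D. Coppersmith and S. Winograd. Matrix multiplication via arithmetic progressions. *Journal of Symbolic Computation*, 9(3):251–280, 1990.

[10] A. R. Francis and M. Steel. Which phylogenetic networks are merely trees with additional arcs? *Systematic Biology*, 64(5):768–777, 2015.

[11] M. Furst, J. Hopcroft, and E. M. Luks. Polynomial-time algorithms for permutation groups. In *FOCS 1980*, pages 36–41, 1980.

[12] Z. Galil, C. M. Hoffmann, E. M. Luks, C. P. Schnorr, and A. Weber. An $O(n^3\log n)$ deterministic and an $O(n^3)$ Las Vegas isomorphism test for trivalent graphs. *Journal of the ACM*, 34(3):513–531, 1987.

[13] L. Kaloujnine. La structure des $p$-groupes de Sylow des groupes symétriques finis. *Annales scientifiques de l'École Normale Supérieure*, 65:239–276, 1948.

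[14] E. M. Luks. Isomorphism of graphs of bounded valence can be tested in polynomial time. *Journal of Computer and System Sciences*, 25(1):42–65, 1982.

[15] E. M. Luks. Computing in solvable matrix groups. In *FOCS 1992*, pages 111–120, 1992.

[16] A. A. Mena and F. Rosselló. Ternary graph isomorphism in polynomial time, after Luks. arXiv:1209.0871, 2012.

[17] G. Ribas, J. C. Pons, and C. Ané. A $\mu$-distance for binary semidirected orchard phylogenetic networks. arXiv:2605.06243, 2026.

[18] J. Torán. On the hardness of graph isomorphism. *SIAM Journal on Computing*, 33(5):1093–1108, 2004.

[19] L. van Iersel, R. Janssen, M. Jones, Y. Murakami, and C. Reichling. Metropolis-Hastings sampling of phylogenetic networks: correcting for symmetries. arXiv:2608.12430, 2026.

[20] D. H. Wiedemann. Solving sparse linear equations over finite fields. *IEEE Transactions on Information Theory*, 32(1):54–62, 1986.
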